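# Metric Entropy Determines the Communication Cost of Smooth Convex Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter-server training transmits gradients and model residuals in every iteration. General-purpose methods that compress both still need a number of bits proportional to the number of parameters. We ask what training costs when the total model residual, meaning the optimal model minus the initial one, is known to lie in a compact convex set $\mathcal C$. For $L$-smooth convex objectives and accuracy $\epsilon$, the answer for every such set is the entropy integral
$$\frac1\delta\int_\delta^\infty H(r)\,dr,\qquad \delta=\sqrt{\epsilon/L},$$
where $H(r)$ is the logarithm of the Euclidean covering number of $\mathcal C$ at radius $r$. We give a SHAped REsidual compression algorithm, SHARE, that uses this many bits per worker, up to logarithms, and keeps the convergence rate of uncompressed accelerated SGD. We prove a matching lower bound for arbitrary randomized protocols, up to logarithms and an additive term that does not depend on the model size. In particular, if the entropy grows like $r^{-a}$ with $a\ge1$, the whole training process costs about as much as sending the trained model once.

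## 1 Introduction

In data-parallel learning, a master and $n\ge2$ workers solve
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),$$
where only worker $i$ has access to $f_i$. Gradients travel to the master and model updates travel back, and both directions can limit the speed of training.

Liu, Li, Tang and Yan (2020) addressed both directions with DORE. Their method transmits residuals, which are cheap to compress because they become small. They also observed that methods which save communication by enforcing sparsity do not extend to general problems.

Small norm and sparsity are two of many reasons why a residual may be cheap to describe. It may also have low rank, have decaying coefficients, or be a mixture of atoms from a dictionary. Suppose that the optimal model differs from the initial one by an element of a known set $\mathcal C$. Sending the *trained* model once, to precision $r$, takes about $H(r)$ bits. Finding that model is a different task: gradients need not share the structure of $\mathcal C$, and many iterations are needed.

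This paper determines how much more it costs to find the model. Define
$$\mathcal I(\delta)=\frac1\delta\int_\delta^\infty H(r)\,dr .\tag{1}$$
The formula has a simple interpretation. The part of the residual at scale $r$ takes $H(r)$ bits to describe, an accelerated method revises it $r/\delta$ times, and (1) adds these costs over dyadic scales. Our contributions are as follows.

- For every compact convex $\mathcal C$, SHARE reaches accuracy $\epsilon$ with $\widetilde O(\mathcal I(c\sqrt{\epsilon/L}))$ bits per worker, counting both directions. The bound does not involve $d$ or the dissimilarity of the workers.
- Every randomized protocol needs $\widetilde\Omega(\mathcal I(C\sqrt{\epsilon/L}))$ bits, minus a polynomial in the number of iterations. This holds for quadratic objectives and unlimited local computation.
- Both bounds follow from one geometric dichotomy. A symmetric convex set either admits a cheap sketch, or has a projection that contains most of a large Euclidean ball.

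Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

## 2 Background

**Bidirectional compression.** The rate of DORE was improved by EF21-P (Gruntkowska et al., 2023), 2Direction (Tyurin and Richtárik, 2023) and BiCoLoR (Condat et al., 2026). When both directions are counted, the last two need $\widetilde O(d\sqrt\kappa)$ communication for condition number $\kappa$. For convex problems with initial distance $R$, this corresponds to $\widetilde O(dR/\delta)$, the value of (1) for a Euclidean ball.

**Structured models and sketches.** Acharya et al. (2019) obtain communication sublinear in $d$ for $\ell_p$-bounded and matrix models by sparsifying mirror descent. CORE (Yue et al., 2023) transmits shared Gaussian projections, at a cost governed by the Hessian spectrum. Accelerated methods based on few linear measurements of the gradient are known for $\ell_1$ geometry (Dvurechensky et al., 2021) and for weighted coordinates (Allen-Zhu et al., 2016). Gaussian width controls sketch sizes in constrained least squares (Pilanci and Wainwright, 2015). Loginov et al. (2026) study Euclidean smoothness on the $\ell_1$ ball, counting full gradient queries.

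**Lower bounds.** Tsitsiklis and Luo (1987) used packing arguments to bound communication by the description length of the answer. Vempala et al. (2020) prove bit lower bounds for linear systems and related problems. Lower bounds that reflect the number of accelerated iterations usually restrict the algorithm or the compressor (Arjevani and Shamir, 2015; Tyurin, 2025).

**Contributions and borrowed tools.** The new result is a single formula, with upper and lower bounds, that applies to every convex model class. Its proof uses several existing ideas.

- The algorithm uses linear coupling (Allen-Zhu and Orecchia, 2017), Gaussian smoothing of a potential (Abernethy et al., 2014) and modular quantization (Lu and De Sa, 2020).
- The dichotomy follows the $\ell$-position method of convex geometry (Milman and Pisier, 1987; Pisier, 1989). Lemma 4 is Pisier's $K$-convexity argument. Lemma 3 is related to the geometric lemma of Milman and Szarek (2000) and to approximately convex sets (Dilworth et al., 2000).
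- The lower bound needs the Euclidean ball as a base case, and we include a full proof of it. That proof adapts the covariance clean-up step of Girish et al. (2023).

## 3 Shaped Residual Compression

We place the common initial model at the origin, so that a model and its total residual coincide.

**Assumption 1.** All nodes know a compact convex set $\mathcal C\ni0$, of diameter $R>0$, that contains a minimizer $x^*$ of $f$ over $\mathbb R^d$.

Let $H(r)$ be the natural logarithm of the least number of Euclidean balls of radius $r$ that cover $\mathcal C$. By convexity, the centers can be taken in $\mathcal C$. A subscript, as in $H_{\mathcal D}$, indicates another set.

We write $\mathbb B$ for the unit ball and $Z$ for a standard Gaussian vector. For a finite set $\mathcal U$ and a covariance matrix $\Gamma$, put
$$w(\Gamma)=\mathbb E\max_{u\in\mathcal U}\langle u,\Gamma^{1/2}Z\rangle .$$
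This function is subadditive, and it is monotone in the semidefinite order.

**Definition 1.** A *$(K,m)$-design* for a subset of $R\mathbb B$ consists of a finite set $\mathcal U\subset R\mathbb B$ that covers it at radius $R/K$, and a matrix $\Sigma$, such that
$$I/K\preceq\Sigma\preceq I,\qquad \operatorname{tr}(\Sigma-I/K)\le m,\qquad w(\Sigma^{-1})\le R\sqrt m .\tag{2}$$

Here $K$ will be the number of rounds and $m$ the number of scalars in each message.

### 3.1 The Proposed SHARE

SHARE measures the gradient along $m$ shared directions drawn from $N(0,\Sigma)$. The noise of the resulting gradient estimate is essentially Gaussian, with covariance proportional to $\Sigma^{-1}$, and its norm can be enormous.

The algorithm uses this estimate in two ways that tolerate the noise. The first is a gradient step with preconditioner $\Sigma-I/K$, which the trace condition in (2) keeps stable. The second is the smoothed projection
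$$\mathsf P(\theta)=\mathbb E\,\Pi\Big(\theta+\tfrac R{\sqrt m}\Sigma^{-1/2}Z\Big),$$
where $\Pi$ is the Euclidean projection onto $\operatorname{conv}\mathcal U$. The width condition in (2) makes $\mathsf P$ insensitive to the noise.

The constants $L$ and $\sigma$ in the algorithm are defined in Section 4.

---

**Algorithm 1: SHARE**

**Input:** a $(K,m)$-design for $\mathcal C$. Set
$$\gamma=\min\Big\{\frac1{6L},\frac{R\sqrt n}{\sigma K^{3/2}}\Big\},\qquad \nu=\frac R{\gamma K^{3/2}},\qquad b=\big\lceil\log_2(51n\sqrt m\,K^2)\big\rceil ,$$
and $\theta^0=y^0=0$, $z^0=\mathsf P(0)$.

**For** $k=1,\dots,K$:

1. **All nodes** set $\tau_k=2/(k+1)$ and $x^k=(1-\tau_k)y^{k-1}+\tau_kz^{k-1}$. From shared randomness they draw independent $\xi_j\sim N(0,\Sigma)$ and $\omega_{ij}\sim\mathrm{Unif}[0,1]$, for $i\le n$ and $j\le m$.
2. **Worker $i$** samples a gradient $g_i^k$ at $x^k$. For each $j$ it sends $q_{ij}=\lfloor\langle\xi_j,g_i^k\rangle/\nu+\omega_{ij}\rfloor$ modulo $2^b$.
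3. **The master** broadcasts, for each $j$, the integer $q_j\in[-2^{b-1},2^{b-1})$ congruent to $\sum_iq_{ij}$.
4. **All nodes** decode
$$s_j=\frac\nu n\Big(q_j-\sum_i(\omega_{ij}-\tfrac12)\Big),\qquad \hat g^k=\frac1m\sum_js_j\Sigma^{-1}\xi_j,$$
and update
$$\theta^k=\theta^{k-1}-\tfrac{\gamma k}{24}\hat g^k,\qquad z^k=\mathsf P(\theta^k),\qquad y^k=x^k+\tau_k(z^k-z^{k-1})-\gamma(\Sigma-I/K)\hat g^k .$$

**Output:** $y^K$.

---

### 3.2 Discussion

**Model synchronization.** As in DORE, all nodes hold the same model. The $mb$ broadcast bits determine the next model residual exactly.

**Heterogeneous data.** Local gradients may be arbitrarily large. Only their sum is decoded, so modular arithmetic removes the need for a gradient state at each worker.

**Computation.** Our bounds concern communication and gradient evaluations. For a general set, constructing a design and evaluating $\mathsf P$ may take exponential time.

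## 4 Convergence and Communication Analysis

**Assumption 2.** Each $f_i$ is convex and differentiable, and the gradient of the average $f$ is $L$-Lipschitz.

**Assumption 3.** Given the past, the sampled gradients $g_i^k$ are independent and unbiased for $\nabla f_i(x^k)$. Their variances average to at most $\sigma^2$.

### 4.1 The upper bound

**Theorem 1.** *Let Assumptions 1–3 hold, let $K\ge2$, and put $\mathcal I=\mathcal I(R/(4K))$. There is a design, depending only on $\mathcal C$ and $K$, for which SHARE satisfies*
$$f(y^K)-f(x^*)\le10^4\Big(\frac{LR^2}{K^2}+\frac{\sigma R}{\sqrt{nK}}\Big)\tag{3}$$
*with probability at least $0.9$. Over the whole run, each worker sends and receives at most $C\,\mathcal I\ln^4(\mathcal I)\ln(n\mathcal I)$ bits.*

**Remark 1.** Up to a constant, (3) is the rate of uncompressed accelerated SGD (Lan, 2012), including its linear speedup in $n$. Each message has $\widetilde O\big(R^{-1}\int_{R/(4K)}^RH\big)$ bits. The average entropy of $\mathcal C$ thus takes the place of the dimension.

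### 4.2 The lower bound

A *protocol* may use shared randomness, arbitrary measurable encodings, any number of rounds and unlimited local computation. Each worker knows its function completely. As usual, timing and silence carry no information: the speaker of the next bit on a link is determined by the earlier bits on that link and the shared randomness. The *cost* of a protocol is the largest number of bits carried by one master–worker link, in the worst case.

Let $B_\epsilon(\mathcal C)$ be the least cost of a protocol with the following guarantee. Whenever Assumption 2 holds and $f$ has a minimizer in $\mathcal C$, the master outputs an $\epsilon$-minimizer with probability at least $0.9$. From now on, $\delta=\sqrt{\epsilon/L}$.

**Theorem 2.** *For every $n\ge2$ and every compact convex $\mathcal C$ of diameter $R$,*
$$B_\epsilon(\mathcal C)\ge \frac{c\,\mathcal I(C\delta)}{\ln^{12}(e+\mathcal I(C\delta))}-C\Big(\frac R\delta\Big)^9\qquad\text{and}\qquad B_\epsilon(\mathcal C)\ge H(3\delta)-1 .$$
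*Both bounds hold when all $f_i$ are quadratic.*

The second inequality is the classical packing bound.

**Corollary 1.** *For every compact convex $\mathcal C$ and every $0<\epsilon\le LR^2$,*
$$\frac{c\,\mathcal I(C\delta)}{\ln^{12}(e+\mathcal I(C\delta))}-C\Big(\frac R\delta\Big)^9\ \le\ B_\epsilon(\mathcal C)\ \le\ C\,\mathcal I(c\delta)\ln^5\big(n\,\mathcal I(c\delta)\big).$$
*The upper bound is attained in $O(R/\delta)$ rounds.*

**Remark 2.** The additive term depends only on the iteration count $R/\delta$, so it is negligible for sufficiently large model classes. Some additive term is necessary. A segment has $\mathcal I(\delta)\asymp R/\delta$, yet bisection solves it with polylogarithmically many bits. We have not optimized the exponents, and we do not determine the cost in this low-dimensional regime.

**Remark 3.** Assumption 2 bounds the smoothness of the average. For $n=2$, the local functions in our hard instances are also $2L$-smooth. We do not study what can be gained when there are many workers and each of them is $L$-smooth.

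## 5 Examples

Table 1 evaluates (1) for some standard sets. The entropies follow from volume estimates and from Schütt (1984) and Hinrichs et al. (2017).

| Set $\mathcal C$ | Sending the model once, $H(\delta)$ | Entropy integral $\mathcal I(\delta)$ |
|---|---|---|
| Euclidean unit ball | $d$ | $d/\delta$ |
| Ellipsoid with semi-axes $a_j$ | $\#\{j:a_j>\delta\}$ | $\delta^{-1}\sum_{a_j>\delta}a_j$ |
| Unit $\ell_1$ ball | $\min\{\delta^{-2},d\}$ | $\min\{\delta^{-2},\sqrt d/\delta\}$ |
| Unit nuclear-norm ball in $\mathbb R^{p\times p}$ | $\min\{p\delta^{-2},p^2\}$ | $\min\{p\delta^{-2},p^{3/2}/\delta\}$ |

*Table 1. Values up to logarithms and constant rescalings of $\delta$. Upper bounds for these particular sets can also be obtained by adapting the methods cited in Section 2.*

The general formula shows a transition at entropy exponent one.

**Corollary 2.** *Fix $a>0$. Suppose that $R=1$ and $H(r)\asymp p\,r^{-a}$ for $c\delta\le r\le1/4$, where $p\ge1$ and $\delta$ is sufficiently small. Then, up to factors polylogarithmic in $np/\delta$,*
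$$B_\epsilon(\mathcal C)\asymp\begin{cases}H(\delta)&\text{if }a\ge1,\\ H(\delta)\,\delta^{-(1-a)}&\text{if }a<1\text{ and }p\ge\delta^{-9}.\end{cases}$$

For $a\ge1$, training costs about as much as one transmission of the result. For $a<1$, it costs polynomially more on large classes.

For example, the symmetric convex hull of ReLU neurons on $q\ge2$ inputs has $L_2$ entropy exponent $a=2q/(q+3)$ (Siegel and Xu, 2024). For $q\ge3$, its sufficiently accurate finite-dimensional projections fall in the first case.

## 6 Conclusion

The communication needed for smooth convex training is governed by how compressible the total model residual is at each scale. One integral of the metric entropy gives the cost for every convex model class, up to logarithms and a low-dimensional correction. It is attained without slowing accelerated SGD by more than a constant factor. We have not treated efficient computation of designs, the low-dimensional regime, or constrained problems whose gradient does not vanish at the solution.

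## References

- J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.
- J. Acharya, C. De Sa, D. Foster, K. Sridharan. Distributed learning with sublinear communication. ICML, 2019.
- Z. Allen-Zhu, L. Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. ITCS, 2017.
- Z. Allen-Zhu, Z. Qu, P. Richtárik, Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. ICML, 2016.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- L. Condat, A. Maranjyan, P. Richtárik. BiCoLoR: Communication-efficient optimization with bidirectional compression and local training. arXiv:2601.12400, 2026.
- S. Dilworth, R. Howard, J. Roberts. On the size of approximately convex sets in normed spaces. Studia Math., 2000.
- P. Dvurechensky, E. Gorbunov, A. Gasnikov. An accelerated directional derivative method for smooth stochastic convex optimization. European J. Oper. Res., 2021.
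- U. Girish, M. Sinha, A. Tal, K. Wu. Fourier growth of communication protocols for XOR functions. FOCS, 2023.
- K. Gruntkowska, A. Tyurin, P. Richtárik. EF21-P and friends. ICML, 2023.
- A. Hinrichs, J. Prochno, J. Vybíral. Entropy numbers of embeddings of Schatten classes. J. Funct. Anal., 2017.
- J. Hough, M. Krishnapur, Y. Peres, B. Virág. Determinantal processes and independence. Probab. Surveys, 2006.
- G. Lan. An optimal method for stochastic composite optimization. Math. Program., 2012.
- X. Liu, Y. Li, J. Tang, M. Yan. A double residual compression algorithm for efficient distributed learning. AISTATS, 2020.
- T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
- Y. Lu, C. De Sa. Moniqua: Modulo quantized communication in decentralized SGD. ICML, 2020.
- V. Milman, G. Pisier. Gaussian processes and mixed volumes. Ann. Probab., 1987.
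- V. Milman, S. Szarek. A geometric lemma and duality of entropy numbers. Geometric Aspects of Functional Analysis, 2000.
- M. Pilanci, M. Wainwright. Randomized sketches of convex programs with sharp guarantees. IEEE Trans. Inf. Theory, 2015.
- G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge, 1989.
- C. Rogers, G. Shephard. The difference body of a convex body. Arch. Math., 1957.
- C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. J. Approx. Theory, 1984.
- J. Siegel, J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. Found. Comput. Math., 2024.
- J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.
- A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836, 2025.
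- A. Tyurin, P. Richtárik. 2Direction: Theoretically faster distributed training with bidirectional communication compression. NeurIPS, 2023.
- S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. SODA, 2020.
- P. Yue et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv, 2023.

## A Supplementary materials

### A.1 Convergence under a design

Write $\Gamma=\Sigma^{-1}$, $\Sigma_0=\Sigma-I/K$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. Define
$$\Phi(\theta)=\mathbb E\max_{z\in\operatorname{conv}\mathcal U}\Big\{\big\langle\theta+\tfrac R{\sqrt m}\Gamma^{1/2}Z,z\big\rangle-\tfrac12\|z\|^2\Big\}.$$
This function is smooth, with $\nabla\Phi=\mathsf P$ and $0\preceq\nabla^2\Phi\preceq I$. Gaussian integration by parts and (2) give, for every $\theta$,
$$\operatorname{tr}\big(\Gamma\nabla^2\Phi(\theta)\big)=\tfrac{\sqrt m}R\,\mathbb E\Big\langle\Pi\big(\theta+\tfrac R{\sqrt m}\Gamma^{1/2}Z\big),\Gamma^{1/2}Z\Big\rangle\le m.\tag{4}$$
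Also $\Phi(0)\le R^2$, and $\Phi(\theta)\ge\langle\theta,u\rangle-R^2/2$ for all $u\in\mathcal U$.

We first study the *ideal run*, in which $q_j=\sum_iq_{ij}$ without modular reduction. For each real $t$, the error $\lfloor t+\omega\rfloor-\omega+\frac12-t$ is uniform on $[-\frac12,\frac12]$. Hence
$$s_j=\langle\xi_j,\tilde g\rangle+\varepsilon_j,\qquad \tilde g=\tfrac1n\textstyle\sum_ig_i^k .$$
The $\varepsilon_j$ are i.i.d. and centered, have variance at most $\nu^2$, and are independent of the directions and gradients. The variance of $\tilde g$ is at most $\sigma^2/n\le\nu^2$.

**Lemma 1.** *Condition on the first $k-1$ rounds of the ideal run. Put $g=\nabla f(x^k)$, $\hat g=\hat g^k$ and $G^2=\|g\|_\Sigma^2+2\nu^2$. Then $\mathbb E\hat g=g$ and $\mathbb E\|\Sigma_0\hat g\|^2\le3G^2$. Moreover, for all $\theta$ and all real $t$,*
$$\mathbb E\,\Phi\big(\theta+t(\hat g-g)\big)\le\Phi(\theta)+\tfrac32t^2G^2 .$$

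*Proof.* Condition also on $\tilde g$. Gaussian moments give $\mathbb E\hat g=\tilde g$ and
$$\mathbb E\,\hat g\hat g^\top\preceq2\tilde g\tilde g^\top+\tfrac1m(\|\tilde g\|_\Sigma^2+\nu^2)\Gamma .$$
We have $\Sigma_0^2\preceq\Sigma$ and $\operatorname{tr}(\Sigma_0^2\Gamma)\le\operatorname{tr}\Sigma_0\le m$. Since $\mathbb E\|\tilde g\|_\Sigma^2\le\|g\|_\Sigma^2+\nu^2$, averaging over $\tilde g$ proves the first two claims.

For the last claim, let $e$ be a unit vector with $\Sigma^{1/2}\tilde g=\|\tilde g\|_\Sigma\,e$. Write $\Gamma^{1/2}\xi_j=t_je+\zeta_j$ with $\zeta_j\perp e$. The $\zeta_j$ are independent of all $t_j$ and $s_j$, and
$$\hat g=\alpha\,\Gamma^{1/2}e+\tfrac1m\textstyle\sum_js_j\Gamma^{1/2}\zeta_j,\qquad \alpha=\tfrac1m\sum_js_jt_j .$$
The first term has mean $\tilde g$, and $\operatorname{Var}\alpha\le(2\|\tilde g\|_\Sigma^2+\nu^2)/m$. Given the $t_j$ and $s_j$, the second term is a centered Gaussian with covariance at most $\beta\Gamma$, where $\beta=m^{-2}\sum_js_j^2$ and $\mathbb E\beta\le(\|\tilde g\|_\Sigma^2+\nu^2)/m$.

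By the heat equation and (4), adding $t$ times this Gaussian raises the expectation of $\Phi$ by at most $t^2\beta m/2$. By (4) again, the second derivative of $\Phi$ along $\Gamma^{1/2}e$ is at most $m$. So, for every $\theta'$,
$$\mathbb E\big[\Phi(\theta'+t(\hat g-\tilde g))\mid\tilde g\big]\le\Phi(\theta')+\tfrac{t^2}2\big(3\|\tilde g\|_\Sigma^2+2\nu^2\big).$$
Take $\theta'=\theta+t(\tilde g-g)$ and average over $\tilde g$. The claim follows because $\nabla^2\Phi\preceq I$ gives $\mathbb E\Phi(\theta')\le\Phi(\theta)+t^2\nu^2/2$. ∎

**Lemma 2.** *With any $(K,m)$-design for $\mathcal C$, SHARE satisfies (3) with probability at least $0.9$.*

*Proof.* Let $F=f-f(x^*)$, $a_k=\gamma k/24$ and $A_k=\sum_{l\le k}a_l$. For $k\le K$,
$$\tau_k=a_k/A_k,\qquad a_k^2\le\gamma A_k/12,\qquad A_k\le Ka_k .$$
Choose $u\in\mathcal U$ with $\|u-x^*\|\le R/K$, and put $\Psi_k=\Phi(\theta^k)-\langle\theta^k,u\rangle$. We use the notation and conditioning of Lemma 1.

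Smoothness of $f$, Lemma 1 and $LA_k\tau_k^2\le\frac12$ give
$$A_k\mathbb EF(y^k)\le A_kF(x^k)+\mathbb E\Big[a_k\langle g,z^k-z^{k-1}\rangle+\tfrac12\|z^k-z^{k-1}\|^2\Big]-\gamma A_k\,g^\top\Sigma_0g+3L\gamma^2A_kG^2.\tag{5}$$

For a smooth convex function, $F(x^k)+\langle g,x^*-x^k\rangle\le-\|g\|^2/(2L)$. Also $\langle g,u-x^*\rangle\le\|g\|^2/(4L)+LR^2/K^2$. Multiply the sum of these two inequalities by $a_k$, and add $A_{k-1}$ times the inequality $F(x^k)+\langle g,y^{k-1}-x^k\rangle\le F(y^{k-1})$. This yields
$$A_kF(x^k)+a_k\langle g,u-z^{k-1}\rangle\le A_{k-1}F(y^{k-1})+a_k\frac{LR^2}{K^2}-\frac{a_k}{4L}\|g\|^2.\tag{6}$$

Since $\Phi$ is convex and 1-smooth,
$$a_k\langle\hat g,z^k-u\rangle+\tfrac12\|z^k-z^{k-1}\|^2\le\Psi_{k-1}-\Psi_k.\tag{7}$$

Finally, put $\bar\theta=\theta^{k-1}-a_kg$ and $v=a_k(g-\hat g)$, so that $z^k=\nabla\Phi(\bar\theta+v)$ and $\mathbb Ev=0$. Convexity, Jensen's inequality and Lemma 1 give
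$$\mathbb E\langle v,z^k-u\rangle\le\mathbb E\Phi(\bar\theta+2v)-\mathbb E\Phi(\bar\theta+v)\le\mathbb E\Phi(\bar\theta+2v)-\Phi(\bar\theta)\le6a_k^2G^2.\tag{8}$$

Add (5)–(8). The terms involving $g$ have a nonpositive sum, because
$$6a_k^2+3L\gamma^2A_k\le\gamma A_k,\qquad G^2-g^\top\Sigma_0g=\frac{\|g\|^2}K+2\nu^2,\qquad \frac{\gamma A_k}K\le\frac{a_k}{4L}.$$
Therefore
$$\mathbb E[A_kF(y^k)+\Psi_k]\le A_{k-1}F(y^{k-1})+\Psi_{k-1}+a_kLR^2/K^2+2\gamma A_k\nu^2 .$$
Sum over the rounds, and use $\Psi_0\le R^2$, $\Psi_k\ge-R^2/2$ and $A_k\ge\gamma k^2/48$. In the ideal run this gives
$$\mathbb EF(y^k)\le\frac{75R^2}{\gamma k^2}\qquad(1\le k\le K).$$
By Markov's inequality, (3) holds in the ideal run with probability at least $0.95$.

It remains to exclude overflow. We have $F(z^{k-1})\le2LR^2$ and $\|\nabla f\|^2\le2LF$. Convexity of $F$ and the last bound then give
$$\mathbb E\langle\xi_j,\tilde g\rangle^2\le\mathbb E\|\tilde g\|^2\le27R^2/\gamma^2=27K^3\nu^2 .$$
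By Chebyshev's inequality and a union bound, all $mK$ values $|\langle\xi_j,\tilde g\rangle|/\nu$ are at most $24\sqrt mK^2$ with probability at least $0.95$. On this event, $|\sum_iq_{ij}|\le25n\sqrt mK^2<2^{b-1}$ throughout, so the actual run equals the ideal run. ∎

### A.2 The geometric dichotomy

In this subsection, $\mathcal D\subset R\mathbb B$ is compact, convex and symmetric. Fix integers $K\ge2$ and $N\ge1$ with
$$H_{\mathcal D}(R/K)\le NK.\tag{9}$$
Put $\rho=R/K$ and $\ell=\lceil2\log_2(NK)\rceil\ge2$. By (9), we can choose a symmetric $\rho$-net $\mathcal U\subset\mathcal D$ with $\ln|\mathcal U|\le h:=2NK$.

Let $\mathcal S$ consist of $0$ and the unit vectors in the directions $u+u'-2u''$, for $u,u',u''\in\mathcal U$. Then $\ln|\mathcal S|\le3h$.

**Lemma 3.** $\operatorname{conv}\mathcal U\subset\mathcal U+4\ell\rho\operatorname{conv}\mathcal S$.

*Proof.* Write $x\in\operatorname{conv}\mathcal U$ as $\mathbb EX_0$, where $X_0$ takes values in $\mathcal U$. Given $X_i$, take an independent copy $X_i'$, and let $X_{i+1}$ be a net point nearest to $(X_i+X_i')/2\in\mathcal D$.

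The standard deviations $d_i=\|X_i-\mathbb EX_i\|_{L_2}$ satisfy $d_0\le R$ and $d_{i+1}\le d_i/\sqrt2+\rho$. Hence $d_\ell\le5\rho$. Choose $u\in\mathcal U$ within distance $\rho$ of $\mathbb EX_\ell$. Then
$$x=u+\mathbb E[X_\ell-u]+\sum_{i<\ell}\mathbb E\Big[\frac{X_i+X_i'}2-X_{i+1}\Big].$$
Each bracket is a nonnegative multiple of an element of $\mathcal S$. Their expected lengths sum to at most $(6+\ell)\rho\le4\ell\rho$. ∎

**Lemma 4.** *Let $S:\mathbb R^d\to\mathcal U$ be measurable, and put $M=\mathbb E[S(Z)Z^\top]$. Then $MZ=2\ell Y+E$ for random vectors $Y$ and $E$ with*
$$Y\in\operatorname{conv}\mathcal U,\qquad \mathbb E[EZ^\top]=0,\qquad \|E\|_{L_2}\le\ell R/(NK)^2 .$$

*Proof.* Let $S=\sum_jS_j$ be the Hermite expansion, so that $S_1(Z)=MZ$. For $|t|\le1$ and an independent Gaussian $Z'$, Mehler's formula gives
$$\sum_jt^jS_j(Z)=\mathbb E_{Z'}S\big(tZ+\sqrt{1-t^2}Z'\big)\in\operatorname{conv}\mathcal U .$$
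Bernstein's inequality gives $|p'(0)|\le2\ell\max_{[-1/2,1/2]}|p|$ for polynomials of degree at most $\ell$. By the Hahn–Banach theorem, some signed measure $\mu$ on $[-\frac12,\frac12]$, of total variation at most $2\ell$, satisfies $\int t^jd\mu=\mathbf 1_{\{j=1\}}$ for $0\le j\le\ell$.

Define $2\ell Y$ as the integral of the displayed vector against $\mu$. By symmetry, $Y\in\operatorname{conv}\mathcal U$. The remainder is $E=-\sum_{j>\ell}(\int t^jd\mu)S_j(Z)$. It has no linear part, and its $L_2$ norm is at most $\ell2^{-\ell}R$. ∎

**Lemma 5 (dichotomy).** *Under (9), at least one of the following holds.*

1. *$\mathcal D$ has a $(K,m)$-design with $m\le C\ell^4N$.*
2. *There is an orthogonal projection $P$ of rank $j$, with $1\le j\le NK$, such that*
$$\Pr\Big(\tfrac r{\sqrt j}PZ\in P\mathcal D\Big)\ge0.99\qquad\text{for }r=5RN/j.$$

*Proof.* Put $\tau=2000\,\ell R/\sqrt N$. Minimize
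$$2w(\Gamma)+\tau\operatorname{tr}\Gamma^{-1}\qquad\text{over }0\prec\Gamma\preceq KI .$$
A minimizer exists, because the objective is continuous and diverges at singular matrices. For this minimizer, let $S(Z)$ maximize $\langle u,\Gamma^{1/2}Z\rangle$ over $\mathcal U$, and take $M,Y,E$ from Lemma 4.

By the heat equation, $Q=2\nabla w(\Gamma)$ is the Hessian at $0$ of the convex function $\theta\mapsto\mathbb E\max_u\langle u,\theta+\Gamma^{1/2}Z\rangle$. Thus $Q\succeq0$, and integration by parts gives $M=Q\Gamma^{1/2}$. The first-order optimality conditions are
$$\tau\Gamma^{-2}-Q\succeq0,\qquad(\tau\Gamma^{-2}-Q)(KI-\Gamma)=0 .$$
In particular, $Q$ commutes with $\Gamma$. In a common eigenbasis, write $\Gamma^{-1}=\operatorname{diag}(s_1\ge\dots\ge s_d)$ and $M=\operatorname{diag}(\lambda_i)$. Let $q$ be the number of $s_i$ that exceed $1/K$. Then
$$\lambda_i=\tau s_i^{3/2}\quad(i\le q),\qquad 0\le\lambda_i\le\tau K^{-3/2}\quad(i>q).\tag{10}$$

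*Case A: $s_j\ge N/j$ for some $j\le\min\{q,NK\}$.* Let $P$ project onto the first $j$ coordinates. By (10), each of $\lambda_1,\dots,\lambda_j$ is at least $\lambda:=\tau(N/j)^{3/2}$. Since $j\le NK$, we have $\|E\|_{L_2}\le\lambda/2$. For a unit vector $\theta$ in the range of $P$,
$$\lambda\le\|\langle\theta,MZ\rangle\|_{L_2}\le2\ell\max_{x\in\mathcal D}\langle\theta,x\rangle+\lambda/2 .$$
So $P\mathcal D$ contains the ball of radius $\lambda/(4\ell)$.

Let $\|\cdot\|_*$ be the norm with unit ball $P\mathcal D$. The vector $PMZ$ is distributed as $\lambda PZ$ plus an independent centered Gaussian. Hence
$$\mathbb E\|\lambda PZ\|_*\le\mathbb E\|PMZ\|_*\le2\ell+\frac{4\ell}\lambda\,\mathbb E\|E\|\le4\ell .$$
Since $\lambda/(400\ell)=r/\sqrt j$, Markov's inequality gives alternative 2.

*Case B: there is no such $j$.* Then $q<NK$, since otherwise $j=NK$ would qualify. Also $s_i<N/i$ for $i\le q$, so $\sum_{i\le q}s_i\le C\ell N$. By (10),
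$$w(\Gamma)=\sum_i\lambda_is_i^{-1/2}=\tau\sum_{i\le q}s_i+\sqrt K\,T,\qquad T:=\sum_{i>q}\lambda_i.\tag{11}$$

To bound $T$, let $P'$ project onto the coordinates $i>q$. By Lemma 4,
$$T=\mathbb E\langle Z,P'MZ\rangle=2\ell\,\mathbb E\langle Z,P'Y\rangle .$$
By Lemma 3, $Y=u+v$ for random vectors $u\in\mathcal U$ and $v\in4\ell\rho\operatorname{conv}\mathcal S$.

The largest absolute value among at most $e^{3h}$ standard Gaussians has $L_2$ norm at most $C\sqrt h$. So the contribution of $v$ to $T$ is at most $C\ell^2\rho\sqrt h$. The vector $P'u$ has at most $e^h$ possible directions, so the Cauchy–Schwarz inequality bounds its contribution by
$$C\sqrt h\,\|2\ell P'u\|_{L_2}\le C\sqrt h\,\big(\|P'MZ\|_{L_2}+\|E\|_{L_2}+8\ell^2\rho\big).$$
Here $\|E\|_{L_2}\le\ell\rho$, and $\|P'MZ\|_{L_2}^2\le\tau K^{-3/2}T$ by (10). Therefore
$$T\le C\sqrt{h\tau K^{-3/2}T}+C\ell^2\rho\sqrt h .$$
Solving this inequality gives $\sqrt K\,T\le C(N\tau+\ell^2R\sqrt N)$. By (11), $w(\Gamma)\le C\ell^2R\sqrt N$.

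Now set $\Sigma=\operatorname{diag}(\min\{s_i,1\})$. Fewer than $N$ of the $s_i$ exceed $1$, so $w(\Sigma^{-1})\le w(\Gamma)+R\sqrt N$. Also $\operatorname{tr}(\Sigma-I/K)\le C\ell N$. This gives alternative 1. ∎

In alternative 2, the Gaussian density is at most $(2\pi r^2/j)^{-j/2}$, while $\operatorname{vol}(\mathbb B^j)\le(2\pi e/j)^{j/2}$. Consequently,
$$\operatorname{vol}(P\mathcal D)\ge e^j\operatorname{vol}\big(\tfrac r5\mathbb B^j\big),\qquad\text{and so}\qquad H_{\mathcal D}(r/5)\ge j.\tag{12}$$

The next lemma shows that a design forces the entropy integral to be small.

**Lemma 6.** *If $\mathcal C$ has a $(K,m)$-design, then $\mathcal I(3R/K)\le CmK\ln^2(3K)$.*

*Proof.* Let $R/K\le r\le R$, and let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $2r/R$. The trace condition gives $\operatorname{rank}P\le mR/r$. So $P\mathcal U$ has entropy at most $(mR/r)\ln(3K)$ at radius $r$.

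Since $\Sigma^{-1}\succeq\frac R{2r}(I-P)$, we have $w(I-P)\le\sqrt{2rRm}$. Sudakov's inequality bounds the entropy of $(I-P)\mathcal U$ at radius $r$ by $Cw(I-P)^2/r^2\le CmR/r$.

Combining the two covers gives $H(3r)\le C(mR/r)\ln(3K)$. Integrating over $r$ proves the lemma. ∎

### A.3 Proof of Theorem 1

Let $\mathcal D=\mathcal C-\mathcal C$. Then $\mathcal C\subset\mathcal D\subset R\mathbb B$ and $H_{\mathcal D}(t)\le2H(t/2)$. For $t\ge R/K$, monotonicity of $H$ gives
$$tH_{\mathcal D}(t)\le8\int_{t/4}^{t/2}H(r)\,dr\le\frac{2R\,\mathcal I}K<RN,\qquad\text{where }N=\lfloor2\mathcal I/K\rfloor+1.$$
At $t=R/K$ this verifies (9). At $t=RN/j$ it contradicts (12), so alternative 2 of Lemma 5 cannot hold. Hence there is a design with $m\le C\ell^4N$.

Since $H(r)\ge\ln2$ for $r<R/2$, we have $\mathcal I\ge(2K-1)\ln2\ge K$. Thus $NK\le3\mathcal I$. Lemma 2 gives (3), and each link carries $2Kmb\le C\mathcal I\ln^4(\mathcal I)\ln(n\mathcal I)$ bits. ∎

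### A.4 The Euclidean ball

Alice and Bob hold independent Haar unitary $p\times p$ matrices $U$ and $V$. We show that finding an approximate fixed vector of their product is expensive. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm.

**Lemma 7.** *Let $0<\alpha\le c$ and $p\ge C\alpha^{-8}$. Suppose that the transcript of a deterministic $B$-bit protocol determines a unit vector $(x,y)\in\mathbb C^{2p}$ such that, with probability at least $1/2$,*
$$\|x-Uy\|\le\alpha\quad\text{and}\quad\|y-Vx\|\le\alpha .$$
*Then $B\ge cp/\alpha$.*

*Proof.* Append two bits in which the players report whether their own inequalities hold. Call a transcript *good* if both do. Pad the protocol to exactly $B'=B+2$ bits.

Given any partial transcript, $U$ and $V$ are independent. Let $X$ and $Y$ be their conditional means, which have operator norm at most $1$. Put $\mathcal E=\|X\|_F^2+\|Y\|_F^2$.

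*Step 1: a short transcript keeps $\mathcal E$ small.* A standard complex Gaussian matrix has polar decomposition $U\Delta$, with $\Delta\succeq0$ independent of $U$. By invariance, $\mathbb E\Delta=\beta I$. Since $\mathbb E\operatorname{tr}\Delta^2=p^2$ and $\mathbb E\operatorname{tr}\Delta^4=2p^3$, Hölder's inequality gives $\beta^2\ge p/2$. Jensen's inequality then yields
$$\mathbb E\exp\operatorname{Re}\langle A,U\rangle\le\exp\big(\|A\|_F^2/(2p)\big).$$
Restrict the expectation to Alice's side of the transcript rectangle, take $A=pX$, and apply Jensen's inequality again. Doing the same for Bob gives
$$\mathcal E\le\frac2p\ln\frac1{\Pr(\text{transcript})}.\tag{13}$$

*Step 2: clean-up.* Put $s^2=11\ln p/p$. Call a transcript *flat* if, whenever $\|A\|_F=1$, both $\operatorname{Re}\langle A,U\rangle$ and $\operatorname{Re}\langle A,V\rangle$ have conditional variance at most $s^2$. The empty transcript is flat.

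After each original bit, the speaker restores flatness as follows. While a violating $A$ exists, the speaker takes one determined by the transcript and announces its inner product with the speaker's matrix, as a real part rounded to the nearest multiple of $s$.

An announcement has at most $p^2$ possible values and leaves variance at most $s^2/4$ in its direction. It therefore raises $\mathcal E$ by at least $3s^2/4$ in conditional expectation. Since $\mathcal E\le2p$, the process terminates almost surely.

Let $\mu$ be the expected final value of $\mathcal E$. The expected number of announcements is at most $4\mu/(3s^2)$. Averaging (13) for the extended protocol, and using the chain rule for entropy, gives
$$\mu\le\frac2p\Big(B'+\frac{8\mu\ln p}{3s^2}\Big),\qquad\text{and so}\qquad\mu\le\frac{4B'}p .$$
It suffices to prove $\mu\ge c/\alpha$, so we may assume $\mu\le1/(4\alpha)$.

Treat an original bit and its clean-up as one step. Then $(X_t,Y_t)$ is a martingale starting at zero, only one component moves at each step, and all its states are flat. Let $T$ be the first time at which $\mathcal E_t>1/\alpha$, or $B'$ if there is no such time. By Doob's inequality, the transcript at time $T$ is complete and good with probability at least $1/4$. Also $\mathbb E\mathcal E_T\le\mu$.

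*Step 3: a potential that is large on good transcripts.* Put $z=1-\alpha$, $W=XY$ and $G=(I-zW)^{-1}$. Define
$$Q=G+G^*-I=G^*(I-z^2W^*W)G\succeq\alpha G^*G,\qquad \Theta=\operatorname{tr}(Q-I).$$

Split the singular value decomposition as $W=W_1+W_2$, where $W_1$ contains the singular values above $1/2$. Let $G_2=(I-zW_2)^{-1}$. Then
$$\operatorname{rank}(G-G_2)\le2\|W_1\|_1,\qquad \|G_2-I\|_1\le2\|W_2\|_1 .$$
All eigenvalues of $Q-I$ are at least $-1$. By interlacing, its negative eigenvalues therefore sum to at least $-4\|W\|_1\ge-2\mathcal E$.

On a good transcript, convexity gives $\|x-Xy\|\le\alpha$ and $\|y-Yx\|\le\alpha$. Hence $\|x\|\ge1/2$ and $\|(I-zW)x\|\le5\alpha\|x\|$. So $Q$ has an eigenvalue at least $1/(25\alpha)$. It follows that
$$\mathbb E\Theta_T\ge\frac14\Big(\frac1{25\alpha}-1\Big)-2\mu.\tag{14}$$

*Step 4: the potential has small drift.* Suppose that Alice's step changes $X$ to $X+\Delta$, and $G$ to $G'$. The resolvent identity gives
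$$G'=G+zG\Delta YG+z^2G'\Delta YG\Delta YG .$$
The linear term has conditional mean zero. We have $YG=(I-zYX)^{-1}Y$, and every resolvent here has norm at most $1/\alpha$. Thus
$$\mathbb E_t\Theta_{t+1}-\Theta_t\le2\alpha^{-3}\,\mathbb E_t\big[\|\Delta\|_F\,\|Y\Delta Y\|_F\big].\tag{15}$$

To bound the last factor, define $q_t(Y)=\mathbb E_t\|Y(U-X_t)Y\|_F^2$. For fixed matrices $A_1$ and $A_2$, flatness gives
$$\mathbb E_t\|A_1(U-X_t)A_2\|_F^2\le2s^2\|A_1\|_F^2\|A_2\|_F^2 .$$
On the ball $\mathcal Y=\{Y:\|Y\|_F^2\le1/\alpha\}$, the derivatives of $q_t$ in a direction $D$ therefore satisfy
$$|q_t'(Y)[D]|\le q_t(Y)+\frac{8s^2}\alpha\|D\|_F^2,\qquad q_t''(Y)[D,D]\le\frac{24s^2}\alpha\|D\|_F^2 .$$
For $Y\in\mathcal Y$ and any $D$, it follows that
$$q_t(Y+D)\,\mathbf 1_{\mathcal Y}(Y+D)\le q_t(Y)+q_t'(Y)[D]+\frac{12s^2}\alpha\|D\|_F^2.\tag{16}$$
Indeed, Taylor's theorem applies if $Y+D\in\mathcal Y$, and the right side is always nonnegative.

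Consider the nonnegative process $q_t(Y_t)\mathbf 1_{\mathcal Y}(Y_t)$, which starts at zero. At a step of Alice before time $T$, it decreases in expectation by exactly $\mathbb E_t\|Y_t\Delta Y_t\|_F^2$. A step of Bob leaves the conditional law of $U$ unchanged. By (16), such a step increases the process in expectation by at most $(12s^2/\alpha)\mathbb E_t\|Y_{t+1}-Y_t\|_F^2$. The expected squared increments of $(X_t,Y_t)$ sum to $\mu$, so
$$\mathbb E\sum_{t<T,\ \text{Alice speaks}}\|Y_t(X_{t+1}-X_t)Y_t\|_F^2\le\frac{12s^2\mu}\alpha .$$

The potential $\Theta$ is unchanged when $X$ and $Y$ are exchanged, so the same bounds hold for Bob's steps. Since $\Theta_0=0$, summing (15) and using the Cauchy–Schwarz inequality gives
$$\mathbb E\Theta_T\le14\,s\,\alpha^{-7/2}\mu\le\mu .$$
The last inequality uses $p\ge C\alpha^{-8}$. Together with (14), this proves $\mu\ge c/\alpha$. ∎

**Lemma 8.** *Let $r\ge C\delta$ and $p\ge C(r/\delta)^8$. Any protocol for the ball $r\mathbb B\subset\mathbb R^{4p}$ that succeeds with probability at least $0.8$ on quadratic instances has cost at least $cpr/\delta$.*

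*Proof.* Identify $\mathbb R^{4p}$ with $\mathbb C^{2p}$, write $v=(x,y)$, and let $O(x,y)=(Uy,Vx)$. Put $\eta=130\delta/r$ and $\beta^2=r^2/(20p\eta)$. For a shared standard complex Gaussian vector $\zeta$, set
$$f(v)=\frac L{10}\Big(\|x-Uy\|^2+\|y-Vx\|^2+\eta^2\|v-\beta\zeta\|^2\Big).$$
This function is $L$-smooth. Worker 1 holds $n$ times the first summand of $f$, worker 2 holds $n$ times the rest, and any other workers hold zero. Alice simulates worker 1 and Bob simulates all other nodes. They stop if the cost of the protocol would be exceeded.

Let $o_i$ be the eigenvalues of the unitary matrix $O$, and let $\zeta_i$ be the coordinates of $\zeta$ in its eigenbasis. With $\phi(o)=\eta^2/(|1-o|^2+\eta^2)$, the minimizer is $v^*=\beta\phi(O)\zeta$. Hence
$$\|v^*-Ov^*\|^2+\eta^2\|v^*\|^2=\eta^2\beta^2\sum_i\phi(o_i)|\zeta_i|^2 .$$
The law of $O$ is invariant under multiplication by a phase. So the last sum has mean $2p\eta/\sqrt{4+\eta^2}\le p\eta$. By Markov's inequality, with probability at least $0.95$,
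$$\|v^*\|\le r\quad\text{and}\quad\|v^*-Ov^*\|\le\eta r .$$

The eigenvalues of the Haar unitary matrix $UV$ form a determinantal process with a projection kernel. The number with angle in $[-\eta,\eta]$ therefore has mean $p\eta/\pi$ and variance at most its mean (Hough et al., 2006). Each such eigenvalue has a square root $o_i$ with $\phi(o_i)\ge1/2$. Since $p\eta$ is large, Chebyshev's inequality shows that the corresponding $|\zeta_i|^2$ sum to at least $p\eta/5$ with probability at least $0.95$. On this event, $\|v^*\|\ge r/20$.

An $\epsilon$-minimizer $v^*+e$ satisfies $\|e-Oe\|^2+\eta^2\|e\|^2\le10\delta^2\le(\eta r/40)^2$. Thus, with probability at least $0.9\cdot0.8$, the normalized output $v$ satisfies $\|v-Ov\|\le41\eta$.

Bob rounds $v$ to an $\eta$-net of the unit sphere and announces it, using at most $4p\log_2(3/\eta)+1$ bits. Fix $\zeta$ and the shared randomness so that the success probability remains at least $1/2$. Lemma 7, with $\alpha=43\eta$, shows that $cp/\eta$ bits are needed in total. For small $\eta$, Bob's announcement is less than half of this. ∎

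### A.5 Proof of Theorem 2

The quantity $B_\epsilon$ is monotone under inclusion and invariant under translation. It also satisfies $B_\epsilon(P\mathcal C)\le B_\epsilon(\mathcal C)$ for every orthogonal projection $P$, as one sees by composing the local functions with $P$. These reductions preserve quadratic instances.

*The packing bound.* Choose at least $e^{H(3\delta)}$ points of $\mathcal C$ at pairwise distances greater than $3\delta$. For a uniformly random point $u$ among them, give worker 1 the function $\frac{nL}2\|x-u\|^2$, and give the other workers zero. An $\epsilon$-minimizer identifies $u$. Hence $2^{B_\epsilon(\mathcal C)}\ge0.9\,e^{H(3\delta)}$, which gives the second inequality.

*Finding a large projection.* Fix a constant $C_1\ge6$ and a small constant $c_1$. Put
$$\mathcal D=\mathcal C-\mathcal C,\qquad \mathcal I=\mathcal I(6C_1\delta),\qquad \Lambda=\ln(e+\mathcal I),\qquad K=\Big\lfloor\frac R{C_1\delta}\Big\rfloor .$$
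We show that either
$$B_\epsilon(\mathcal C)\ge c\,\mathcal I/\Lambda^6-C(R/\delta)^9,\tag{17}$$
or $\mathcal D$ has a projection as in alternative 2 of Lemma 5.

If $K<2$, then $\mathcal I=0$ and (17) is trivial. Otherwise $C_1\delta\le R/K\le2C_1\delta$, and we set $N=\lfloor c_1\mathcal I/(K\Lambda^6)\rfloor$. Inequality (17) is again trivial unless $N\ge C_2(R/\delta)^8$, for a large constant $C_2$, so assume this. If (9) fails, then $H(3\delta)\ge H(R/(2K))>NK/2$, and the packing bound gives (17).

In the remaining case, Lemma 5 applies with $\ell\le C\Lambda$. Alternative 1 and Lemma 6 would give
$$\mathcal I\le\mathcal I(3R/K)\le C\Lambda^6NK\le Cc_1\mathcal I,$$
which is impossible for small $c_1$. So alternative 2 holds. By (12), $r/5<R$. Since $r=5RN/j$ and $j\le NK$, we obtain
$$5C_1\delta\le r\le5R,\qquad j\ge N\ge C_2(R/\delta)^8,\qquad jr/\delta\ge c\,\mathcal I/\Lambda^6.\tag{18}$$

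*Symmetric sets.* If $\mathcal C=-\mathcal C$, then $P\mathcal D=2P\mathcal C$. Discard at most three coordinates, so that $P$ has rank $4p$. Since $j$ is large, $\|PZ\|\ge\sqrt j/2$ with probability at least $0.99$. A uniformly random rotation therefore sends any fixed vector of norm at most $r/4$ into $P\mathcal C$ with probability at least $0.98$.

After a shared random rotation, a protocol for $P\mathcal C$ thus solves every instance on the ball of radius $r/4$ with probability at least $0.88$. For large $C_1$ and $C_2$, Lemma 8 and (18) give (17). So (17) holds for all symmetric sets, with $\mathcal I=\mathcal I(C_3\delta)$ for an absolute constant $C_3$.

*General sets.* Repeat the projection argument with $C_1=16C_3$. If (17) holds, we are done. Otherwise we have (12) and (18), and we put $\mathcal A=P\mathcal C$.

The inequality of Rogers and Shephard (1957) gives $\operatorname{vol}(\mathcal A-\mathcal A)\le4^j\operatorname{vol}\mathcal A$. Averaging over $x\in2\mathcal A$ shows that some set $\mathcal C'=\mathcal A\cap(x-\mathcal A)$ has volume at least $2^{-j}\operatorname{vol}\mathcal A$. This set is centrally symmetric and has diameter at most $R$. By (12), it satisfies $H_{\mathcal C'}(r/40)\ge j$. Since $r/40\ge2C_3\delta$,
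$$\mathcal I_{\mathcal C'}(C_3\delta)\ge\frac{jr}{80C_3\delta}\ge\frac{c\,\mathcal I}{\Lambda^6}.$$
The function $t/\ln^6(e+t)$ is increasing up to a constant factor. Applying the symmetric case to a translate of $\mathcal C'$ therefore gives
$$B_\epsilon(\mathcal C)\ge B_\epsilon(\mathcal C')\ge c\,\mathcal I/\Lambda^{12}-C(R/\delta)^9 .$$
∎

### A.6 Proofs of Corollaries 1 and 2

For Corollary 1, apply Theorem 1 with exact gradients and $K=\lceil100R/\delta\rceil$. Then (3) is at most $\epsilon$, and $R/(4K)\ge\delta/404$. The lower bound is Theorem 2.

For Corollary 2, integration shows that $\mathcal I(c\delta)$ and $\mathcal I(C\delta)$ both have order
$$p\delta^{-a}\ \ (a>1),\qquad p\delta^{-1}\ln(1/\delta)\ \ (a=1),\qquad p/\delta\ \ (a<1).$$
Corollary 1 gives the upper bounds. For $a\ge1$, the packing bound matches them. For $a<1$, we have $p/\delta\ge\delta^{-10}$, so the additive term in Theorem 2 is negligible when $\delta$ is small. ∎
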